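# The least attainable bias in a multivariate normal model with general parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far bias correction can be carried in a multivariate normal model whose mean and covariance depend on common parameters. Among all estimators whose second moments do not grow exponentially with the sample size, we find the exact exponential rate of the least attainable bias. The rate is the value of an extremal problem on the complexified model. It is always positive, and it is finite unless the estimand continues holomorphically to the whole complexified model. In nonsingular algebraic models it is attained by an estimator with the same mean squared error as the bias-corrected maximum likelihood estimator, through order $n^{-2}$. For the slope of the errors-in-variables model we obtain the rate in closed form, together with an explicit optimal estimator. A numerical comparison and an application to real data are included.

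## 1 Introduction

The maximum likelihood estimator (MLE) in a regular model has bias of order $n^{-1}$. Subtracting an estimate of the leading term leaves a bias of order $n^{-2}$, and the operation can be repeated. It cannot always be completed: when no unbiased estimator exists, driving the bias to zero at a fixed sample size makes the variance diverge (Doss and Sethuraman, 1989). It is therefore natural to ask how small the bias can be made, and whether efficiency must be given up to get there.

Corrections of finite order are well understood. Cox and Snell (1968) found the general $n^{-1}$ term, and Firth (1993) removed it by adjusting the score. Patriota and Lemonte (2009) expressed it as a weighted regression for normal models in which the mean and covariance share parameters. Their simulations for an errors-in-variables model suggest that little bias remains after correction. Higher orders can be removed by iterating the bootstrap (Hall and Martin, 1988; Jiao and Han, 2020; Koltchinskii, 2022). For the functional errors-in-variables model, Tsukuma (2018) gave a sequence of corrections and computed their exact biases.

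Other work concerns what lies beyond finite order. Washio, Morimoto and Ikeda (1956) constructed unbiased estimators by Laplace inversion. Kagan and Palamodov (1967) and Linnik (1968) brought algebraic and complex-analytic methods to curved exponential families. Recent exact constructions for particular estimands include Bhagwat and Marchand (2025) and Odunlami (2026). In discrete models, minimizing bias is a problem of polynomial approximation (Paninski, 2003), and Polyanskiy, Suresh and Wu (2017) solved a bias–variance problem of that kind by complex analysis. Derumigny and Schmidt-Hieber (2023) gave general bias–variance inequalities. To our knowledge, the optimal rate of the bias has not been determined for curved normal models, or even for the simple errors-in-variables model.

In this paper we find that rate. Theorem 1 shows that the least bias has the form $e^{-n\mathcal E}$ and identifies $\mathcal E$. It is a statistical counterpart of the Bernstein–Walsh–Siciak theorem on polynomial approximation (Siciak, 1962), from which we borrow the telescoping argument of the lower bound. Theorem 2 treats the errors-in-variables slope when the reliability ratio is at least $1-\tau_0$. There the exponent is

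$$
\frac12\int_0^k\arctan t\,dt,\qquad\text{where}\qquad \int_0^k\frac{\arctan t}{t}\,dt=\frac\pi2\log\frac1{\tau_0}.
$$

Section 2 describes the model and the tools we need. Section 3 derives the general result, and Section 4 applies it and solves the errors-in-variables case. Sections 5 and 6 give numerical values and a data example. Section 7 has some final remarks.

## 2 Model specification

Let $Y_1,\ldots,Y_n$ be independent $\mathcal N_q(\mu(\theta),\Sigma(\theta))$ vectors, with $\theta$ in a connected open set $\Theta\subset\mathbb R^p$. A nonlinear or heteroscedastic regression with a fixed design, replicated $n$ times, takes this form once the responses within each replicate are stacked. We estimate a real function $g(\theta)$. Given a compact convex set $K\subset\Theta$ with nonempty interior, put

$$
B_n=\sup_{\theta\in K}|\mathbb E_\theta T_n-g(\theta)|.
$$

We call a sequence of estimators $(T_n)$ *stable* if

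$$
\limsup_{n\to\infty}n^{-1}\log\mathbb E_\theta T_n^2\le0\qquad\text{for each }\theta\in\Theta .
$$

This is much weaker than bounded variance. Some restriction is necessary: for $n>q$, the expectations of bounded statistics in an identifiable model are dense in $C(K)$, by the Hahn–Banach theorem and the uniqueness of Laplace transforms.

The natural parameter $\eta=(\nu,\Lambda)=(\Sigma^{-1}\mu,\Sigma^{-1})$ lies in $\mathcal P=\{\Lambda\succ0\}\subset\mathbb R^d$, where $d=q(q+3)/2$. Write

$$
x=\frac1n\sum_{i=1}^n\bigl(Y_i,-\tfrac12Y_iY_i^\top\bigr),\qquad
\psi(\eta)=\tfrac12\nu^\top\Lambda^{-1}\nu-\tfrac12\log\det\Lambda,\qquad
\ell_\eta(x)=\langle\eta,x\rangle-\psi(\eta),
$$

and $x(\theta)=\mathbb E_\theta x$. Let $\mathcal X$ be the set where the sample covariance $\widehat\Sigma$ (divisor $n$) is positive definite. The function $\psi^*(x)=\sup_{\eta\in\mathcal P}\ell_\eta(x)$ equals $-\frac12\log\det\widehat\Sigma-q/2$ on $\mathcal X$ and $+\infty$ elsewhere. On $\mathcal X$ the supremum is attained at $\widehat\eta=\nabla\psi^*(x)$. For $n>q$, the density of $x$ is

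$$
h_n(x)e^{n\ell_\eta(x)},\qquad h_n=c_ne^{-(n-q-2)\psi^*}\text{ on }\mathcal X,\qquad c_n\asymp n^{d/2}.\tag{1}
$$

Stability enters through the convex function

$$
\Psi(\eta)=\frac12\inf\Bigl\{\psi(\eta_0)+\sum_j\pi_j\psi(\eta(\theta_j))\;:\;2\eta=\eta_0+\sum_j\pi_j\eta(\theta_j)\Bigr\}.\tag{2}
$$

Here $\eta_0\in\mathcal P$, and the sums are finite convex combinations with $\theta_j\in\Theta$. The function $\Psi$ is finite on the open convex set $\mathcal O=\frac12\{\mathcal P+\operatorname{conv}\eta(\Theta)\}$. We have $\Psi\ge\psi$, with equality on $\eta(\Theta)$. If the smallest eigenvalue of $\Sigma(\theta)$ is unbounded, then $\mathcal O=\mathcal P$.

The function $\psi$ is holomorphic on the tube $D=\mathcal O+i\mathbb R^d$. Define there

$$
\varphi(\eta)=\Psi(\operatorname{Re}\eta)-\operatorname{Re}\psi(\eta),\qquad
\varphi_0(\eta)=\psi(\operatorname{Re}\eta)-\operatorname{Re}\psi(\eta).
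$$

Both functions are continuous and plurisubharmonic (psh), and $\varphi_0$ is smooth and strictly psh. Also $\varphi\ge\varphi_0\ge0$, and both vanish on $\eta(\Theta)$. The normal density with a complex parameter satisfies $|p_\eta|=e^{\varphi_0(\eta)}p_{\operatorname{Re}\eta}$. Direct calculation gives

$$
\varphi_0(i\xi,I+i\Xi)=\tfrac14\log\det(I+\Xi^2)+\tfrac12\xi^\top(I+\Xi^2)^{-1}\xi\ge\tfrac14\log(1+|\Xi|^2+|\xi|^2).
$$

After an affine change of the observations, it follows that

$$
\varphi_0(\eta+iy)\ge\tfrac14\log(1+c|y|^2)\tag{3}
$$

for $\eta$ in any compact subset of $\mathcal P$. Throughout, $c$ and $C$ are positive constants that do not depend on $n$.

We assume the following.

**(A1)** The function $g$ is real analytic. The map $\theta\mapsto\eta(\theta)$ is a real-analytic immersion and a homeomorphism onto its image.

**(A2)** The set $\eta(\Theta)$ lies in a closed, connected, locally irreducible complex analytic set $W\subset D$ of dimension $p$.

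We call $W$ the *complexified model*. Local irreducibility holds if $W$ is a manifold, and more generally if it is a normal analytic space. A third condition is used only for the comparison with the MLE.

**(A3)** There are real polynomials $F_1,\ldots,F_m$ vanishing on $\eta(\Theta)$ whose gradients have rank $d-p$ at each point of $\eta(K)$.

By (A1), the MLE $\widehat\theta$ is an analytic function of $x$ on a small compact neighbourhood of $x(K)$. Let $b_g(\theta)/n$ be the Cox–Snell bias of $g(\widehat\theta)$. When $g$ is a coordinate, this is the quantity computed by Patriota and Lemonte (2009). Put $\widetilde g_n=g(\widehat\theta)-b_g(\widehat\theta)/n$ on that neighbourhood, and $\widetilde g_n=0$ outside it. The localization ensures that moments exist, and $\mathbb E_\theta\widetilde g_n=g(\theta)+O(n^{-2})$ for $\theta$ near $K$.

A function on an analytic set is holomorphic, or psh, if it is locally the restriction of such a function. We use these published results.

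**(C1)** A holomorphic function on a closed analytic subset of a pseudoconvex open set extends holomorphically to that open set. On an analytic set, locally uniform limits of holomorphic functions are holomorphic, and locally uniform limits of multiples of a holomorphic function $Q$ are locally multiples of $Q$ (Gunning and Rossi, 1965).

**(C2)** A psh function on $W$ extends to a psh function on $D$ (Colţoiu, 1991; Coman, Guedj and Zeriahi, 2013).

**(C3)** A psh function on the complement of a nowhere dense analytic subset of a locally irreducible space, if locally bounded above on that space, extends by upper limits to a psh function (Demailly, 1985, Théorème 1.7).

**(C4)** Let $u_n$ be psh and locally uniformly bounded above on a connected complex manifold. The upper semicontinuous regularization $u=(\limsup u_n)^*$ is psh or identically $-\infty$, and it equals $\limsup u_n$ off a pluripolar set (Bedford and Taylor, 1982). On compact sets, $\limsup\max u_n\le\max u$ (Hartogs' lemma).

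**(C5)** If $v$ is psh on a pseudoconvex open set and $f$ is a $\bar\partial$-closed $(0,1)$-form, then $\bar\partial s=f$ has a solution with $\int|s|^2e^{-v}(1+|\eta|^2)^{-2}\le\int|f|^2e^{-v}$, provided the right side is finite (Hörmander, 1990, Theorem 4.4.2).

## 3 Least bias of estimates of $g(\theta)$

Let $\mathcal E$ be the supremum of the numbers $A>0$ for which there are a psh function $u$ on $W$ and a holomorphic function $G$ on $\{u<0\}$ such that

$$
u\le\varphi\ \text{ on }W,\qquad u\le-A\ \text{ on }\eta(K),\qquad G\circ\eta=g\ \text{ on }K.\tag{4}
$$

We show that $\mathcal E$ is the optimal exponent of the bias.

***The lower bound.*** Let $(T_n)$ be stable, with $B_n\le e^{-nA}$ for all large $n$. We construct a pair satisfying (4). For any representation of a real $\eta$ as in (2), Hölder's inequality gives

$$
\mathbb E_\eta|T_n|\le\prod_j(\mathbb E_{\theta_j}T_n^2)^{\pi_j/2}\,
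\exp\Bigl[\frac n2\Bigl\{\psi(\eta_0)+\sum_j\pi_j\psi(\eta(\theta_j))\Bigr\}-n\psi(\eta)\Bigr].
$$

Hence the upper limit of $n^{-1}\log\mathbb E_\eta|T_n|+\psi(\eta)$ is at most $\Psi(\eta)$. These functions are convex, so the bound is locally uniform on $\mathcal O$. On each relatively compact open subset of $D$, the function $G_n(\eta)=\int T_n\,p_\eta^{\otimes n}$ is therefore holomorphic for large $n$, and

$$
|G_n|\le e^{n\varphi+o(n)}.
$$

Let $\pi:W'\to W$ be a resolution of singularities. Put

$$
u_n=n^{-1}\log|G_{n+1}-G_n|,\qquad u=\max\{(\limsup u_n\circ\pi)^*,\,-A\}.
$$

The function $u$ is psh on $W'$. The fibres of $\pi$ are compact, and they are connected because $W$ is locally irreducible. So $u$ is constant on each fibre, and by (C3) it descends to a psh function $u\le\varphi$ on $W$.

The map $\eta(\cdot)$ continues holomorphically to a complex neighbourhood of $K$. It takes values in $W$ and is locally biholomorphic off a proper analytic subset. Pluripolar subsets of $\mathbb C^p$ meet $\mathbb R^p$ in null sets, so (C4) gives $u\circ\eta\le-A$ almost everywhere on $K$. By convexity and Fubini's theorem, each point of $K$ is the endpoint of a segment on which this inequality holds almost everywhere. A subset of full measure in a segment is not thin at the endpoint. Thus $u\le-A$ on all of $\eta(K)$.

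By Hartogs' lemma, $G_{n+1}-G_n$ decays geometrically on compact subsets of $\{u<0\}$. So $G_n$ converges there to a holomorphic function $G$, and $G\circ\eta=g$ on $K$. This proves $A\le\mathcal E$.

Suppose now that $g=(P/Q)\circ\eta$, with $P$ and $Q$ holomorphic on $D$ and $Q\circ\eta\not\equiv0$. Then it is enough to have $B_n\le e^{-nA}$ along a subsequence. Repeat the argument along that subsequence with $u_n=n^{-1}\log|QG_n-P|$. It gives $QG_n\to P$ locally uniformly on $\{u<0\}$, so $P/Q$ is holomorphic there by (C1).

***The construction.*** Conversely, let $(u,G)$ satisfy (4). We may replace $u$ by $\max(u,-A)$. Fix $\varepsilon\in(0,\frac12)$ and a compact neighbourhood $K'\subset\Theta$ of $K$. A small number $\delta>0$ will be chosen after these.

*Step 1: a truncation set.* There are a compact neighbourhood $\mathcal C\subset\mathcal X$ of $x(K')$ and a compact set $M\subset\mathcal P$ containing $\widehat\eta(\mathcal C)$ such that

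$$
\max_{\eta_0\in M}\ell_{\eta_0}(x)-\ell_{\eta(\theta)}(x)\ge2A+c|x|,\qquad x\in\mathbb R^d\setminus\mathcal C,\quad\theta\in K'.\tag{5}
$$

Indeed, if $M$ contains the $2c$-neighbourhood of $\eta(K')$, the left side is at least $2c|x|-C$. This settles $|x|\ge R$ for a large $R$. Take $\mathcal C=\{|x|\le R,\ \psi^*\le R'\}$ with $R'$ large. On the compact set $\{|x|\le R,\ \psi^*\ge R'\}$, inequality (5) holds strictly when $M$ is replaced by $\mathcal P$. Finitely many further points $\eta_0$ therefore suffice.

Choose convex open sets $N\Subset N_1\Subset N_2\Subset\mathcal O$ with $\frac12\{M+\eta(K')\}\subset N$. In particular, $\eta(K')\subset N$.

*Step 2: a weight.* Take a smooth $\chi_0:D\to[0,1]$ with compact support, equal to one near $\eta(K)$, such that $u<-A/2$ on $W\cap\operatorname{supp}\chi_0$. Put

$$
\varphi_\varepsilon=(1-\varepsilon)\varphi+\varepsilon\varphi_0,\qquad
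\phi=\varphi_\varepsilon-\tfrac\varepsilon2\varphi_0-c_0\chi_0 .
$$

Here $c_0\in(0,A/4)$ is so small that $\phi$ is psh. Then $(1-\varepsilon)u\le\phi$ on $W$.

We extend $(1-\varepsilon)u$ off $W$ while nearly keeping this inequality, by gluing maxima in the manner of Coman, Guedj and Zeriahi (2013). The set

$$
Z=\{\eta\in\overline N_2+i\mathbb R^d:\ \tfrac\varepsilon4\varphi_0(\eta)\le A+1\}
$$

is compact by (3). By (C2), mollification and Dini's lemma, there is a smooth psh function $\widetilde u$ near $Z$ with

$$
(1-\varepsilon)u\le\widetilde u<\phi+\delta\ \text{ on }W\cap Z,\qquad
\widetilde u<-(1-\varepsilon)A+\delta\ \text{ on }\eta(K).
$$

Let $H$ be a finite vector of holomorphic functions whose zero set near $Z$ is $W$. Choose $r>0$ with $\widetilde u<\phi+\delta$ on $Z\cap\{|H|\le2r\}$. For small $\delta'>0$, the psh function $u'=\phi+2\delta+\delta'\log|H|$ is at most $\phi+3\delta$ on $Z$, and at least $\phi+\delta$ where $|H|\ge r$. Define $v_0=\max(\widetilde u,u')$ where $|H|<2r$, and $v_0=u'$ where $|H|>r$. The two definitions agree on their overlap.

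Finally, let $v=\max(v_0,\ \varphi_\varepsilon-\frac\varepsilon4\varphi_0-A)$ on $Z$, and let $v$ equal the second entry outside $Z$. If $3\delta<1$, the second entry is the larger one near $\{\frac\varepsilon4\varphi_0=A+1\}$. Thus $v$ is continuous and psh on $N_2+i\mathbb R^d$, the set $\{v<0\}$ is bounded, and

$$
v\ge(1-\varepsilon)u\ \text{ on }W,\qquad
v\le-(1-\varepsilon)A+\delta\ \text{ on }\eta(K),\qquad
v\le\varphi_\varepsilon-\tfrac\varepsilon4\varphi_0-c_0\chi_0+3\delta.\tag{6}
$$

*Step 3: holomorphic approximants.* The set $\{v<0\}$ is pseudoconvex and meets $W$ inside $\{u<0\}$. By (C1), $G$ extends to it. Let $\chi$ be smooth, equal to one near $\{v\le-2\delta\}$ and to zero near $\{v\ge-\delta\}$. On $N_1+i\mathbb R^d$, the function $\chi G$ is smooth, with bounded derivatives and bounded support. By (C5) with weight $2nv$, there is a solution of $\bar\partial s_n=\bar\partial(\chi G)$ with

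$$
\int|s_n|^2e^{-2nv}(1+|\eta|^2)^{-2}\le Ce^{4\delta n}.
$$

For $\operatorname{Re}\eta\in N$, the function $v$ varies by at most $\delta$ on the ball about $\eta$ of radius $\rho=c(1+|\eta|)^{-C}$. On that ball use the interior estimate

$$
|s_n(\eta)|\le C\rho^{-d}\|s_n\|_{L^2}+C\rho\sup|\bar\partial s_n|.
$$

The last term vanishes unless $v(\eta)\ge-3\delta$. Hence

$$
|s_n|\le C(1+|\eta|)^Ce^{n(v+3\delta)}\qquad\text{on }N+i\mathbb R^d.\tag{7}
$$

Assume $7\delta<(1-\varepsilon)A$. The function $G_n=\chi G-s_n$ is holomorphic. By (3), (6) and (7), for large $n$,

$$
|G_n|\le\frac{Ce^{n(\varphi_\varepsilon+6\delta)}}{(1+|\eta|)^{d+1}}\ \text{ on }N+i\mathbb R^d,\qquad
|G_n\circ\eta-g|\le Ce^{-n\{(1-\varepsilon)A-4\delta\}}\ \text{ on }K.\tag{8}
$$

*Step 4: the estimator.* For $\eta'\in N$, define

$$
f_n(x)=\Bigl(\frac n{2\pi}\Bigr)^d\int_{\mathbb R^d}G_n(\eta'+iy)\,e^{-n\ell_{\eta'+iy}(x)}\,dy,\qquad
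T_n=1_{\mathcal C}(x)\,\frac{\operatorname{Re}f_n(x)}{h_n(x)}.\tag{9}
$$

By Cauchy's theorem, $f_n$ does not depend on $\eta'$. Varying $\eta'$ shows that $f_ne^{n\ell_\eta}$ is integrable for $\eta\in N$, and Fourier inversion gives $\int f_ne^{n\ell_\eta}dx=G_n(\eta)$.

Let $\eta=\eta(\theta)$ with $\theta\in K'$. Take $\eta'=(\eta_0+\eta)/2$ with $\eta_0\in M$, and put

$$
\Delta(\eta_0,\eta)=\tfrac12\{\psi(\eta_0)+\psi(\eta)\}-\psi(\eta').
$$

This is positive unless $\eta_0=\eta$. By (2), $\Psi(\eta')\le\frac12\{\psi(\eta_0)+\psi(\eta)\}$. So (8) gives

$$
|f_n(x)|\le Cn^d\exp\bigl[n\{6\delta-\tfrac12\ell_{\eta_0}(x)-\tfrac12\ell_\eta(x)-\varepsilon\Delta(\eta_0,\eta)\}\bigr].\tag{10}
$$

By (5) and (10), the integral of $|f_n|e^{n\ell_\eta}$ outside $\mathcal C$ is at most $Cn^de^{n(6\delta-A)}$. Together with (8), this yields, for large $n$,

$$
B_n\le e^{-n\{(1-\varepsilon)A-7\delta\}}.\tag{11}
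$$

Because $v$ is continuous and $G\circ\eta-g$ is analytic, the bias is also exponentially small on a neighbourhood of $K$.

For $x\in\mathcal C$, take $\eta_0=\widehat\eta$ in (10) and use (1). We obtain

$$
T_n^2\,h_ne^{n\ell_\eta}\le Cn^{2d}\exp\bigl[n\{12\delta-2\varepsilon\Delta(\widehat\eta,\eta)\}\bigr].\tag{12}
$$

In particular, $\sup_{K'}\mathbb E_\theta T_n^2\le e^{13\delta n}$ for large $n$.

*Step 5: agreement with the corrected MLE.* Assume (A3). Since $\Psi=\psi$ on $\eta(K)$, there are $\gamma>0$ and a compact neighbourhood $\mathcal U\subset\mathcal C$ of $x(K)$, with $\widehat\eta(\mathcal U)\subset N$, such that

$$
\tfrac\varepsilon8\varphi_0+c_0\chi_0-(\Psi-\psi)(\widehat\eta)\ge\gamma\quad\text{on }\widehat\eta+i\mathbb R^d,\qquad x\in\mathcal U.
$$

Neither $\gamma$ nor $\mathcal U$ depends on $\delta$. Take $\delta$ so small that $6\delta<\gamma$ and, by (12), that $\mathbb E_\theta(T_n^2;\,x\notin\mathcal U)$ is exponentially small, uniformly for $\theta$ near $K$.

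The integral in (9) with $G_n$ replaced by one equals $h_n$. Taking $\eta'=\widehat\eta$, we can therefore write

$$
\frac{f_n(x)}{h_n(x)}=\int G_n(\widehat\eta+iy)\,\kappa_n(x,y)\,dy,\qquad
\kappa_n\propto e^{n\{\psi(\widehat\eta+iy)-\psi(\widehat\eta)-i\langle y,x\rangle\}},
$$

where $\int\kappa_n\,dy=1$ and $|\kappa_n|\le Cn^{d/2}e^{-n\varphi_0}$. By (6) and (7), the contribution of $s_n$ is exponentially small on $\mathcal U$. The phase has a nondegenerate critical point at $y=0$ and negative real part elsewhere. Laplace's method, applied to $\chi G$, then gives

$$
\widetilde g_n-T_n=r_0(x)+n^{-1}r_1(x)+O(n^{-2})
$$

uniformly near $x(K)$. The functions $r_0$ and $r_1$ are smooth, and $r_0$ vanishes on the model.

We remove both terms with unbiased estimators of zero, using a device of Wijsman (1958). For smooth $a$ with compact support in $\mathcal X$, put

$$
\mathcal D_ja=-\frac{\partial_j(h_na)}{nh_n}=\Bigl(1-\frac{q+2}n\Bigr)\widehat\eta_j\,a-\frac1n\partial_ja .
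$$

These operators commute. Integration by parts gives $\mathbb E_\eta\mathcal D_ja=\eta_j\mathbb E_\eta a$, so $F_j(\mathcal D)a$ has mean zero throughout the model.

By (A3), Hadamard's lemma and a partition of unity, $r_0=\sum_jF_j(\widehat\eta)a_j$ near $x(K)$, with smooth compactly supported $a_j$. Thus, near $x(K)$,

$$
\widetilde g_n-T_n-\sum_jF_j(\mathcal D)a_j=n^{-1}r_1'(x)+O(n^{-2})
$$

for a smooth $r_1'$. The left side has expectation $O(n^{-2})$ for $\theta$ near $K$, and its tails are negligible. So $r_1'$ also vanishes on the model, and $r_1'=\sum_jF_j(\widehat\eta)a_j'$ near $x(K)$.

Add the bounded statistic $\sum_jF_j(\mathcal D)(a_j+a_j'/n)$ to $T_n$. The bias is unchanged, and now $\sup_K\mathbb E_\theta(T_n-\widetilde g_n)^2=O(n^{-4})$.

To finish the construction, take sequences $A\uparrow\mathcal E$, $\varepsilon\downarrow0$, $K'\uparrow\Theta$ and $\delta\downarrow0$, and move along them sufficiently slowly as $n$ grows. By (11) and (12), the resulting sequence is stable and attains the exponent $\mathcal E$. The last bound becomes $o(n^{-3})$.

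***Positivity and finiteness.*** By (A1), $g\circ\eta^{-1}$ extends holomorphically to a neighbourhood of $\eta(K)$ in $D$. Let $\chi_0$ be a cutoff supported there and equal to one on $\eta(K)$. For small $c$, the function $u=\varphi_0-c\chi_0$ satisfies (4) with $A=c$. Hence $\mathcal E>0$.

If $g\circ\eta^{-1}$ extends to all of $W$, constant functions $u$ show that $\mathcal E=\infty$. Conversely, suppose that $(u_j,G_j)$ satisfy (4) with $A=j$. The set $\eta(K)$ is not pluripolar in $W$. By the compactness theorem for psh functions and (C4), applied on $W'$, we have $u_j\to-\infty$ locally uniformly. Any connected, relatively compact open subset of $W$ containing $\eta(K)$ therefore lies in $\{u_j<0\}$ for large $j$. The $G_j$ agree there by the identity theorem, so they define a holomorphic function on $W$.

These arguments prove our main result.

**Theorem 1.** *Assume (A1) and (A2), and define $\mathcal E$ by (4).*

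*(i) Every stable sequence satisfies $\limsup n^{-1}\log B_n\ge-\mathcal E$. If $g$ is a ratio of holomorphic functions on $D$, for example a rational function of $(\mu,\Sigma)$, the same holds with $\liminf$.*

*(ii) Some stable sequence satisfies $\limsup n^{-1}\log B_n\le-\mathcal E$. Under (A3), it can be chosen so that also*

$$
\sup_{\theta\in K}\mathbb E_\theta(T_n-\widetilde g_n)^2=o(n^{-3}).
$$

*(iii) The exponent $\mathcal E$ is positive. It is infinite if and only if $g=G\circ\eta$ for a function $G$ holomorphic on $W$.*

By the Cauchy–Schwarz inequality, the estimator in (ii) has the same mean squared error as $\widetilde g_n$ up to $o(n^{-2})$. So the optimal exponent is the same whether we allow any subexponential variance or demand the second-order accuracy of the corrected MLE.

The formula is easiest to interpret when $W$ is a manifold and $g$ is rational, with set of poles $\Pi\subset W$. Then

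$$
\mathcal E=\sup\Bigl\{-\max_{\eta(K)}u\;:\;u\text{ psh on }W,\ \ u\le\varphi,\ \ u\ge0\text{ on }\Pi\Bigr\}.
$$

Indeed, in (4) the component of $\{u<0\}$ containing $\eta(K)$ avoids $\Pi$, and $u$ may be replaced by $\max(u,0)$ outside that component. Thus the optimal exponent of a rational estimand depends on the estimand only through the location of its real and complex poles.

## 4 Special models

The examples below have $\mathcal O=\mathcal P$. In the coordinates $(\mu,\Sigma)$, the tube $D$ is then $\{\mu\in\mathbb C^q,\ \operatorname{Re}\Sigma\succ0\}$.

First, let $\mu$ and $\Sigma$ be linear in $\theta$, with a free overall scale, as in linear mixed models. Then $W$ is the intersection of $D$ with a linear subspace, and (A1)–(A3) hold if $\theta$ is identifiable. A rational estimand in lowest terms has $\mathcal E<\infty$ exactly when its denominator vanishes somewhere on $W$. The zero need not be real. For unrestricted $\Sigma$ and $q\ge2$, the ratio $(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$ is bounded and analytic over all normal laws. Yet its exponent is finite, because it has a pole at

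$$
\Sigma=\operatorname{diag}\bigl(1+i\sqrt{q/2},\ 1-i\sqrt{q/2},\ 1,\ldots,1\bigr).
$$

Second, take $\mathcal N(\theta,\theta^2)$ with $\theta>0$. Here $W$ is the sector $|\arg\theta|<\pi/4$. For a positive integer $j$, the estimand $1/(1+\theta^j)$ has a finite exponent exactly when $j\ge5$. If the variance were a free parameter, the exponent would be finite for every $j$. Sharing a parameter between the mean and the variance can therefore change the order of the attainable bias.

Third, consider the errors-in-variables model of Fuller (1987), which is the main example of Patriota and Lemonte (2009):

$$
Y_i=\alpha+\beta\xi_i+e_i,\qquad X_i=\xi_i+u_i .
$$

The variables $\xi_i\sim\mathcal N(\mu_\xi,\sigma_\xi^2)$, $e_i\sim\mathcal N(0,\sigma^2)$ and $u_i\sim\mathcal N(0,\sigma_u^2)$ are independent, and $\sigma_u^2$ is known. The model is open in $\mathcal P$, so $W=D$. Put $\tau=\sigma_u^2/(\sigma_\xi^2+\sigma_u^2)$, so that $1-\tau$ is the reliability ratio. The parameters $\alpha$, $\beta$ and $\sigma^2$ have poles at $\tau=1$. By Theorem 1, each has a finite positive exponent.

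We now compute the exponent of $\beta$ over the region $\tau\le\tau_0$, where $0<\tau_0<1$. The region is unbounded, so we argue directly and measure the bias by

$$
B_n^*=\sup_{\theta:\,\tau\le\tau_0}\frac{|\mathbb E_\theta T_n-\beta|}{1+|\beta|}.
$$

Define

$$
\omega(l)=\int_0^l\arctan t\,dt,\qquad L(l)=\frac2\pi\int_0^l\frac{\arctan t}t\,dt,\qquad L_0=\log\frac1{\tau_0},
$$

and let $k>0$ be the unique root of $L(k)=L_0$. Both bounds use the function

$$
\Phi_l(\zeta)=\frac2\pi\int_0^\infty\omega(\min(t,l))\,\frac{\zeta}{\zeta^2+t^2}\,dt,\qquad\operatorname{Re}\zeta>0 .
$$

Its real part is a Poisson integral of Lipschitz data. So $\Phi_l$ is continuous up to the imaginary axis, and

$$
\operatorname{Re}\Phi_l(it)=\omega(\min(|t|,l)),\qquad\Phi_l(\zeta)=\omega(l)+O(|\zeta|^{-1})\ \text{ at infinity}.
$$

Integration by parts and Schwarz reflection give

$$
\Phi_l'(\zeta)=\frac2\pi\int_0^l\frac{t\arctan t}{\zeta^2+t^2}\,dt,\qquad
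\Phi_l(\zeta)=L(l)\zeta-\tfrac12\zeta^2+O(\zeta^3),\tag{13}
$$

where the expansion is holomorphic near zero. This is the classical construction of a function with prescribed boundary modulus (Paley and Wiener, 1934), applied to $e^{-\Phi_l}$.

***An optimal estimator.*** Let $S_{XX}$ and $S_{XY}$ be the centred sums of squares and products. Put $a=(n-1)/2$, $\widehat b=S_{XY}/S_{XX}$ and $R=S_{XX}/(2\sigma_u^2)$. Then $R$ is gamma with shape $a$ and rate $\tau$, and $\mathbb E(\widehat b\mid X_1,\ldots,X_n)=\beta(1-\tau)$.

Fix $l\in(0,k)$, let $\lambda=L_0/L(l)>1$, and define the real functions

$$
J_n(s)=\int_{-l}^le^{a\{its-\lambda\Phi_l(it)\}}\,dt,\qquad
\varrho_n(r)=\frac1{J_n(L_0)}\int_{-l}^le^{a\{itL_0-\lambda\Phi_l(it)\}}\,\frac{\Gamma(a)\,r^{-iat}}{\Gamma(a-iat)}\,dt .
$$

By (13) and Laplace's method, $J_n(L_0)\sim\{2\pi/(a\lambda)\}^{1/2}$. The gamma moments give

$$
\mathbb E_\tau\varrho_n(R)=J_n(L_0+\log\tau)/J_n(L_0),\qquad\tau>0 .
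$$

For $s\le0$, deform the segment $[-il,il]$ in $J_n(s)$ as follows. Go down the imaginary axis to $-ia$, follow the right semicircle to $ia$, and go down to $il$. On this path $\operatorname{Re}\Phi_l\ge\omega(l)-C/a$ and $|e^{a\zeta s}|\le1$. Therefore

$$
\mathbb E_1\varrho_n(R)=1,\qquad|\mathbb E_\tau\varrho_n(R)|\le Ca^{3/2}e^{-a\lambda\omega(l)}\quad\text{for }\tau\le\tau_0.\tag{14}
$$

By Stirling's formula, the integrand of $\varrho_n$, as a function of $\zeta=it$, has modulus at most $C\exp[-a\operatorname{Re}\{H(\zeta)+\zeta\log(r/a)\}]$, where now

$$
H(\zeta)=\lambda\Phi_l(\zeta)-L_0\zeta+(1-\zeta)\log(1-\zeta)+\zeta .
$$

We have $H'(0)=0$ and $\operatorname{Re}H(it)=(\lambda-1)\omega(|t|)$ for $|t|\le l$. It follows that $|\varrho_n|\le C$.

If $r\ge(1+\delta)a$ for a fixed $\delta>0$, indent the path to the right along a small semicircle $|\zeta|=\rho$. On it,

$$
\operatorname{Re}\{H(\zeta)+\zeta\log(r/a)\}\ge(\lambda-1)\,\omega(|\operatorname{Im}\zeta|)+\{\log(1+\delta)-C\rho\}\operatorname{Re}\zeta>0 .
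$$

So $\varrho_n(r)$ is exponentially small, uniformly for such $r$.

Now set

$$
T_n=\widehat b\,t_n(R),\qquad t_n(r)=e^rr^{1-a}\int_r^\infty\{1-\varrho_n(s)\}s^{a-1}e^{-s}\,ds.\tag{15}
$$

Tail integrals of this kind, without $\varrho_n$, appear in Bhagwat and Marchand (2025). By (14), the integral over $(0,\infty)$ vanishes, so $\int_r^\infty$ may be replaced by $-\int_0^r$. Using the first form for $r\ge a$ and the second for $r<a$, we get $|t_n|\le Ca$. Hence $(T_n)$ is stable.

The function $f(r)=r^{a-1}t_n(r)$ satisfies $f(0)=0$ and $f'=f-(1-\varrho_n)r^{a-1}$. Integrating against $e^{-\tau r}$ gives $(1-\tau)\mathbb E_\tau t_n(R)=1-\mathbb E_\tau\varrho_n(R)$. Thus

$$
\mathbb E_\theta T_n-\beta=-\beta\,\mathbb E_\tau\varrho_n(R).\tag{16}
$$

Put $\widehat\tau=a/R$. Uniformly for $\widehat\tau$ in compact subsets of $(0,1)$,

$$
t_n(R)=\int_0^\infty\Bigl(1+\frac{s\widehat\tau}a\Bigr)^{a-1}e^{-s}\,ds+O(e^{-cn})
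=\frac1{1-\widehat\tau}-\frac{\widehat\tau}{a(1-\widehat\tau)^3}+O(n^{-2}).
$$

So $T_n$ and $\widetilde g_n$ both have smooth two-term expansions, negligible tails and bias $O(n^{-2})$. As the model is open, the two expansions coincide, and $\mathbb E_\theta(T_n-\widetilde g_n)^2=O(n^{-4})$. Letting $l\uparrow k$ sufficiently slowly, (14) and (16) give a relative bias of at most $e^{-n\omega(k)/2+o(n)}$.

***Optimality.*** Suppose that a stable sequence has $B_n^*\le e^{-n\{\omega(k)+\gamma\}/2}$ along a subsequence, with $\gamma>0$. For small $b>0$, consider the laws

$$
X_i\sim\mathcal N(0,\sigma_u^2/\tau),\qquad Y_i\mid X_i\sim\mathcal N(bX_i,\sigma_u^2/2).
$$

They have $\beta=b/(1-\tau)$ and $\sigma^2=\sigma_u^2\{\frac12-b^2/(1-\tau)\}$. So they belong to the model for $\tau\le\tau_1=1-3b^2$. Take $b$ so small that $\tau_1>\max(\tau_0,\frac12)$.

The statistic $S_n=b^{-1}\mathbb E(T_n\mid X_1,\ldots,X_n)$ does not depend on $\tau$. Its second moment is subexponential for each $\tau\le\tau_1$. For $\tau>\tau_1$, the Cauchy–Schwarz inequality gives

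$$
\mathbb E_\tau|S_n|\le(\mathbb E_{\tau_1}S_n^2)^{1/2}\Bigl\{1+\frac{(\tau-\tau_1)^2}{\tau_1(2\tau-\tau_1)}\Bigr\}^{n/4}.
$$

For complex $\tau$ with positive real part, the joint density of the $X_i$ satisfies $|p_\tau|=(\cos\arg\tau)^{-n/2}p_{\operatorname{Re}\tau}$. As in Section 3, the resulting bounds on $\mathbb E_\tau S_n$ are locally uniform. Along the subsequence, define

$$
U(w)=\Bigl(\limsup\frac2n\log\bigl|1-(1-e^w)\,\mathbb E_{e^w}S_n\bigr|\Bigr)^*.
$$

This function is subharmonic on $\{\operatorname{Re}w<\frac12,\ |\operatorname{Im}w|<\frac\pi2\}$, and $U(0)\ge0$. Moreover,

$$
U(w)\le-\log\cos(\operatorname{Im}w)+C(\operatorname{Re}w)_+^2+Cb^4,\qquad
U\le-\omega(k)-\gamma\ \text{ on }(-\infty,-L_0].\tag{17}
$$

The second inequality holds off a polar set, and hence on the whole ray. From here on, constants do not depend on $b$.

We compose $U$ with the map

$$
w(\zeta)=\Phi_k'(\zeta)-L_0=-\frac2\pi\int_0^k\frac{\arctan t}t\,\frac{\zeta^2}{\zeta^2+t^2}\,dt,\qquad\operatorname{Re}\zeta>0 .
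$$

The function $1_{\{t<k\}}\arctan(t)/t$ is nonincreasing, so it is a mixture of indicators of intervals $(0,s)$. Thus $-w$ is a positive mixture of the functions $\zeta\arctan(s/\zeta)$. In each of these, the two factors have positive real parts and imaginary parts of opposite signs. Hence $\operatorname{Re}w\le0$.

Also, $-\operatorname{Im}w$ is the Poisson integral of $1_{\{|y|<k\}}\arctan y$, so $|\operatorname{Im}w|\le\arctan k$. For $|y|>k$, formula (13) shows that $w(iy)$ is real and less than $-L_0$.

Let $V=\operatorname{Re}(\zeta\Phi_k'-\Phi_k)$. This harmonic function is bounded, because $\operatorname{Im}\Phi_k'$ is bounded, $\Phi_k'$ has only logarithmic singularities at $\pm ik$, and $\Phi_k'=O(|\zeta|^{-2})$ at infinity. Its boundary values are

$$
V(iy)=\begin{cases}y\arctan y-\omega(|y|)=\frac12\log(1+y^2)=-\log\cos\operatorname{Im}w(iy),&|y|<k,\\[2pt]-\omega(k),&|y|>k.\end{cases}
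$$

By (17), the subharmonic function $U\circ w-V$ is bounded above. Its boundary values are at most $Cb^4$ for $|y|<k$, and at most $-\gamma$ for $|y|>k$. Near zero, the harmonic measure of the latter set is at least $c\operatorname{Re}\zeta$. Also $V=O(|\zeta|^2)$ and $w=-\zeta+O(\zeta^2)$ by (13). The maximum principle therefore gives, for small $r$,

$$
U(-re^{i\vartheta})\le Cr^2+Cb^4-c\gamma r,\qquad|\vartheta|\le\pi/4 .
$$

On the rest of the circle $|w|=r$, (17) gives $U\le Cr^2+Cb^4$. Averaging over the circle,

$$
0\le U(0)\le Cr^2+Cb^4-c\gamma r/4 .
$$

This fails if we choose first $r$ and then $b$ small enough. We have proved the following.

**Theorem 2.** *In the errors-in-variables model, let $0<\tau_0<1$, and let $k$ solve $\int_0^kt^{-1}\arctan t\,dt=\frac\pi2\log(1/\tau_0)$. Put*

$$
\mathcal E(\tau_0)=\tfrac12k\arctan k-\tfrac14\log(1+k^2).
$$

*Every stable sequence of estimators of $\beta$ satisfies $B_n^*\ge e^{-n\mathcal E(\tau_0)-o(n)}$. The estimators (15), with $l\uparrow k$ sufficiently slowly, are stable and satisfy*

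$$
|\mathbb E_\theta T_n-\beta|\le|\beta|\,e^{-n\mathcal E(\tau_0)+o(n)}\qquad\text{uniformly over }\tau\le\tau_0 .
$$

*At every $\theta$, their mean squared distance from the localized corrected MLE is $o(n^{-3})$.*

## 5 Numerical study

A simpler estimator results if $\varrho_n$ in (15) is replaced by a point mass at $r=a$, scaled to have expectation one at $\tau=1$. This gives

$$
T_n^0=\widehat b\,e^RR^{1-a}\Bigl\{\int_R^\infty s^{a-1}e^{-s}\,ds-\Gamma(a)1_{\{R\le a\}}\Bigr\}.
$$

The calculation leading to (16) gives its bias exactly:

$$
\mathbb E_\theta T_n^0-\beta=-\beta\,(\tau e^{1-\tau})^{(n-1)/2}.\tag{18}
$$

Its exponent is $I(\tau_0)=\frac12(\tau_0-1-\log\tau_0)$. This is the Kullback–Leibler divergence of the law of $X_i$ at the pole $\tau=1$ from its law at $\tau_0$. One might expect this large-deviation rate to be optimal, but Theorem 2 shows otherwise. The ratio $\mathcal E(\tau_0)/I(\tau_0)$ tends to $\pi^2/4$ as $\tau_0\uparrow1$. As $\tau_0\downarrow0$, we have $\mathcal E(\tau_0)\sim\pi/(4\tau_0)$, while $I(\tau_0)$ grows only logarithmically. Table 1 gives some values.

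**Table 1.** Bias exponents for the slope.

| $\tau_0$ | $k$ | $I(\tau_0)$ | $\mathcal E(\tau_0)$ |
|---|---|---|---|
| 0.733 | 0.5 | 0.022 | 0.060 |
| 0.558 | 1 | 0.071 | 0.219 |
| 0.367 | 2 | 0.185 | 0.705 |
| 0.1875 | 4.655 | 0.431 | 2.383 |

The last row is the simulation setting of Patriota and Lemonte (2009), where $\sigma_\xi^2=247$ and $\sigma_u^2=57$. Table 2 places their reported relative biases beside those of $T_n^0$. Their figures contain Monte Carlo error. The last column is computed from (18), without simulation.

**Table 2.** Relative bias of slope estimators at $\tau=0.1875$.

| $n$ | MLE | Corrected MLE | $T_n^0$ |
|---|---|---|---|
| 15 | $0.0547$ | $-0.0526$ | $-2.4\times10^{-3}$ |
| 25 | $0.0440$ | $-0.0029$ | $-3.2\times10^{-5}$ |
| 35 | $0.0267$ | $-0.0023$ | $-4.4\times10^{-7}$ |
| 50 | $0.0190$ | $0.0005$ | $-6.8\times10^{-10}$ |
| 100 | $0.0057$ | $-0.0029$ | $-3.0\times10^{-19}$ |

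## 6 An empirical illustration

The corn yield data of Fuller (1987, p. 18) have $n=11$, $\sigma_u^2=57$, $S_{XX}=3048.55$ and $S_{XY}=1048.82$. Hence $a=5$, $R=26.742$ and $\widehat b=0.34404$. The estimator of Section 5 reduces to

$$
T_{11}^0=\widehat b\,\Bigl(1+\frac4R+\frac{12}{R^2}+\frac{24}{R^3}+\frac{24}{R^4}\Bigr)=0.4017 .
$$

Patriota and Lemonte (2009) report $0.4331$ for the MLE and $0.3973$ after correction. The new estimate is close to their corrected value, and it comes with a finite-sample guarantee. By (18), its relative bias at this sample size is below $1.4\%$ in absolute value whenever $\tau\le0.1875$.

## 7 Conclusions

We have identified the exponential rate of the least bias attainable in a normal model with general parameterization. The rate is set by the singularities of the estimand on the complexified model. In nonsingular algebraic models, attaining it costs nothing in mean squared error through order $n^{-2}$, relative to the usual corrected MLE. For the errors-in-variables slope, both the rate and an optimal estimator are explicit.

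The results have three limits. They concern replicated designs, so covariate sequences without replication are not covered. The general lower bound uses local irreducibility of $W$, although the construction does not. Finally, they determine only the exponent, and leave open the subexponential factor, which may matter in small samples.
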